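# Optimal Multicell Beamforming with a Parameter Count Independent of the Number of Base Stations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Closed-form parametrizations reduce multicell resource allocation to a search over a few real numbers. We consider $K_t$ base stations with individual power constraints and $K_r$ single-antenna terminals, with perfect channel knowledge and interference treated as noise. The smallest known general closed-form parametrization of the Pareto boundary has $K_r+K_t-2$ parameters. We remove the dependence on $K_t$. For arbitrary cooperation clusters and channels, the boundary is attained by finitely many explicit families with at most $2K_r^2-K_r-1$ parameters each. Under joint transmission with generic channels, $K_r^2-1$ parameters per family suffice. One family is enough if every base station has linearly independent channels to the terminals. In that case, we prove that $\min\{K_r+K_t-2,\,K_r^2-1\}$ is the exact minimum among smooth rules that compute base station weights locally and terminal weights from one aggregate Gram matrix. Finally, for joint transmission over a channel matrix of rank $K_r$, we reach the boundary within $\log_2K_r$ bits per terminal using $K_r-1$ parameters.**

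## I. INTRODUCTION

Cooperating base stations can trade the rate of one terminal against those of the others in many ways. The efficient trade-offs form the Pareto boundary of the rate region. Finding the best boundary point is generally a non-convex problem, so it is valuable to have small families of transmit strategies that are guaranteed to contain it.

Such families were derived for interference channels in [2] and for multicell systems in [3], [4], with parameter counts proportional to $K_t(K_r-1)$. Building on the conic formulation in [5] and the duality in [6], Björnson, Bengtsson, and Ottersten showed that optimal beamformers maximize a generalized Rayleigh quotient, which gives $K_t+2K_r$ parameters [1, Theorem 3]. The structure was extended in [7], and the count was lowered to $K_r+K_t-2$ in [8]; see also [9]. To our knowledge, this is still the smallest general closed-form count. An implicit description with $K_r-1$ parameters is also given in [8], but each evaluation requires solving a quasi-convex problem. More recent subspace reductions [10], [11] remove the dependence on the number of antennas, but keep one coefficient matrix per antenna cluster.

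All these explicit descriptions spend at least one parameter on each additional power constraint. This cost dominates in dense distributed networks, and under per-antenna constraints, where each antenna acts as a base station. We show that it is avoidable. The contributions are:

- For arbitrary clusters and channels, the Pareto boundary is attained by finitely many explicit families with at most $2K_r^2-K_r-1$ parameters each (Theorem 1).
- Under joint transmission, the weights of the Rayleigh quotient lie in $K_t+1$ explicit families with at most $K_r^2-1$ parameters each. For generic channels, the weights determine the optimal beamformers. One family suffices if each local channel matrix has rank $K_r$ (Theorem 2).
- Under the same rank condition, $\min\{K_r+K_t-2,\,K_r^2-1\}$ is the exact minimum in a class of local rules that contains those of [1] and [8] (Theorem 3).
- For joint transmission over a channel matrix of rank $K_r$, one fixed choice of base station weights leaves $K_r-1$ parameters and loses at most $\log_2K_r$ bits per terminal (Theorem 4).

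*Notation:* Matrix spaces are regarded as real vector spaces with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$ and norm $\|X\|$. The positive semidefinite square root is $X^{1/2}$. The orthogonal complement of $\mathcal U$ in $\mathcal V$ is $\mathcal V\ominus\mathcal U$. Parameter counts refer to real parameters.

## II. SYSTEM MODEL

We adopt the dynamic cooperation clusters of [1]. Base station $\mathrm{BS}_j$ has $N_j$ antennas and power budget $P_j>0$. It controls its interference to the terminals in $\mathcal C_j$ and sends data to those in $\mathcal D_j\subseteq\mathcal C_j$. Other interference is included in the noise powers $\sigma_k^2>0$. The signal for terminal $k$ can thus disturb the terminals in
$$\tilde{\mathcal I}_k=\bigcup_{j:\,k\in\mathcal D_j}\mathcal C_j\setminus\{k\}.$$

The $k$th column of $H_j\in\mathbb C^{N_j\times K_r}$ is the channel from $\mathrm{BS}_j$ to terminal $k$ if $k\in\mathcal C_j$, and zero otherwise. Let $G_j=H_j^HH_j$. Stacking the $H_j$ gives $H=[h_1\,\dots\,h_{K_r}]$. To avoid trivialities, we assume that all $H_j\ne0$ and that some terminal can obtain a positive rate.

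Single-stream beamforming is sufficient [1], [7]. Indeed, a signal correlation matrix $S_k$ can be replaced by $w_kw_k^H\preceq S_k$, where $w_k=S_kh_k/(h_k^HS_kh_k)^{1/2}$, or $w_k=0$ if the denominator vanishes. This preserves the desired signal power and increases neither interference nor transmit power.

Let $W=[w_1\,\dots\,w_{K_r}]$, and let $W_j$ be its block at $\mathrm{BS}_j$. We call $W$ *feasible* if $W_j=W_jD_j$ and $\|W_j\|^2\le P_j$ for all $j$, where $D_j$ is the $K_r\times K_r$ diagonal indicator matrix of $\mathcal D_j$. The gain matrix and the signal-to-interference-and-noise ratios (SINRs) are
$$F=H^HW=\sum_jH_j^HW_j,\qquad \gamma_k=\frac{|F_{kk}|^2}{\sigma_k^2+\sum_{i\ne k}|F_{ki}|^2},\tag{1}$$
and the rates are $R_k=\log_2(1+\gamma_k)$.

### A. Problem Formulation

A *Pareto point* is an achievable rate vector in which no rate can be raised without lowering another. Every maximizer of a weighted sum rate with positive weights is a Pareto point. By compactness, every feasible set of rate constraints is met by one. We seek small explicit families of strategies that attain all Pareto points.

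A matrix $W$ attaining a Pareto point can be *normalized* so that $F_{kk}\ge0$ for all $k$, and $w_k=0$ whenever $\gamma_k=0$. Terminals with $\gamma_k>0$ are called *active*.

*Joint transmission* means that every base station serves every terminal. For nonnegative weights $a_j,b_k$, define
$$\Psi=M+HBH^H,\qquad M=\operatorname{diag}(a_1I_{N_1},\dots,a_{K_t}I_{N_{K_t}}),\qquad B=\operatorname{diag}(b_1,\dots,b_{K_r}).\tag{2}$$
Under joint transmission, the structure in [1], [8] selects $w_k$ to maximize $|h_k^Hw|^2/(w^H\Psi w)$. When $\Psi$ is invertible, the resulting direction is $\Psi^{-1}h_k$.

## III. LOCAL BEAMFORMING FOR ARBITRARY CLUSTERS

In this section, we use the fact that the rates depend on $W$ only through $F$. The achievable gain matrices form a sum of ellipsoids in a space of dimension at most $2K_r^2$, and we describe this set by its supporting hyperplanes.

Let $\mathcal Y$ consist of the $K_r\times K_r$ matrices with real diagonal and with $Y_{ik}=0$ for $i\notin\tilde{\mathcal I}_k\cup\{k\}$. Its dimension is
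$$m=K_r+2\sum_k|\tilde{\mathcal I}_k|\le 2K_r^2-K_r .$$
Define $\mathcal A_jY=H_jYD_j$, as a map from $\mathcal Y$ to the matrices satisfying $W_j=W_jD_j$. Its adjoint $\mathcal A_j^*W_j$ is $H_j^HW_j$ with the imaginary part of the diagonal removed. For a set $\mathcal J$ of base stations, let $\mathcal V(\mathcal J)=\sum_{j\in\mathcal J}\operatorname{range}(\mathcal A_j^*)$.

**Strategy 1. Local Beamforming with Common Coefficients**

- Choose an ordered partition $\mathcal J_1,\dots,\mathcal J_r$ of the base stations. Set $\mathcal V_s=\mathcal V(\mathcal J_s\cup\dots\cup\mathcal J_r)$ and $\mathcal V_{r+1}=\{0\}$.
- Choose $Z_s\in\mathcal V_s\ominus\mathcal V_{s+1}$ with $\|Z_s\|\le1$ and $\|Z_1\|=1$.
- For $j\in\mathcal J_s$, use
$$W_j=\sqrt{P_j}\,\|Z_s\|\,\frac{H_jZ_sD_j}{\|H_jZ_sD_j\|},\tag{3}$$
with $W_j=0$ if the denominator vanishes.

**Theorem 1.** *For arbitrary clusters and channels, Strategy 1 is always feasible and attains every Pareto point. For each of the finitely many partitions, it has at most $K_r-1+2\sum_k|\tilde{\mathcal I}_k|$ parameters.*

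*Proof:* Feasibility follows from (3). The dimensions of the spaces $\mathcal V_s\ominus\mathcal V_{s+1}$ add up to $\dim\mathcal V_1\le m$, and $\|Z_1\|=1$ removes one parameter.

Define
$$\mathcal G(\mathcal J)=\Big\{\sum_{j\in\mathcal J}\mathcal A_j^*W_j:\ W_j=W_jD_j,\ \|W_j\|^2\le P_j\Big\}.$$
This set is compact and convex, and contains zero in its interior relative to $\mathcal V(\mathcal J)$. For $F\in\mathcal G(\mathcal J)$, let $t\in[0,1]$ be the least number with $F\in t\mathcal G(\mathcal J)$. We show by induction on $|\mathcal J|$ that $F=\sum_{j\in\mathcal J}\mathcal A_j^*W_j$ for beamformers given by Strategy 1 on $\mathcal J$, with $\|Z_1\|=t$ in place of $\|Z_1\|=1$.

The empty set is trivial, and for $F=0$ we take one group with $Z_1=0$. Otherwise, $F/t$ lies on the relative boundary of $\mathcal G(\mathcal J)$. It therefore maximizes $\langle Y,\cdot\rangle$ over this set for some unit-norm $Y\in\mathcal V(\mathcal J)$. Write $F/t=\sum_j\mathcal A_j^*U_j$ with feasible $U_j$. Each $U_j$ must maximize $\langle\mathcal A_jY,\cdot\rangle$ over its ball, so
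$$U_j=\sqrt{P_j}\,\mathcal A_jY/\|\mathcal A_jY\|\qquad\text{for } j\in\mathcal J_1:=\{j\in\mathcal J:\mathcal A_jY\ne0\}.$$
The set $\mathcal J_1$ is nonempty because $0\ne Y\in\mathcal V(\mathcal J)$. Moreover, $Y$ is orthogonal to $\mathcal V(\mathcal J\setminus\mathcal J_1)$. Take $Z_1=tY$ and apply the induction hypothesis to the remainder $t\sum_{j\in\mathcal J\setminus\mathcal J_1}\mathcal A_j^*U_j\in\mathcal G(\mathcal J\setminus\mathcal J_1)$.

Now let $F$ be the gain matrix of a normalized Pareto optimal strategy. Then $F\in\mathcal G(\{1,\dots,K_t\})$. An imaginary part on the diagonal can only increase the SINRs in (1), so the constructed beamformers attain the same Pareto point. Finally, $t=1$, since otherwise $F/t$ would improve every positive SINR. ■

Given its coefficient matrix $Z_s$, a base station evaluates (3) from its own channels, without matrix inversion. The count is below $K_r+K_t-2$ whenever $K_t>1+2\sum_k|\tilde{\mathcal I}_k|$. It is linear in $K_r$ when the sets $\tilde{\mathcal I}_k$ have bounded size.

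## IV. BEAMFORMING WEIGHTS FROM DUALITY THEORY

From here on, we consider joint transmission. This section shows that the weights in (2) are governed by one $K_r\times K_r$ Hermitian matrix. The two lemmas restate the known optimality conditions of [1], [5], [6] in the variables that we need.

**Lemma 1.** *Let a normalized $W$ attain a Pareto point. There exist $Y\in\mathbb C^{K_r\times K_r}\setminus\{0\}$, weights $a_j,b_k\ge0$, and a diagonal $\Delta\succeq0$ such that*
$$a_jW_j=H_jY,\qquad a_j=\|H_jY\|/\sqrt{P_j},\tag{4}$$
$$Y+BF=\Delta,\qquad (YF^H)_{kk}=b_k\sigma_k^2.\tag{5}$$
*Active terminals have $\Delta_{kk}=b_k(1+1/\gamma_k)F_{kk}$, and the others have $b_k=\Delta_{kk}=0$.*

*Proof:* We may delete the inactive terminals and afterwards pad $Y,B,\Delta$ with zeros. The open convex set
$$\mathcal O=\Big\{F':\ \operatorname{Re}F'_{kk}>\Big[\gamma_k\Big(\sigma_k^2+\sum_{i\ne k}|F'_{ki}|^2\Big)\Big]^{1/2}\ \ \forall k\Big\}$$
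is disjoint from the convex set of achievable gain matrices, and its closure contains $F$. Hence, for some $Y\ne0$, the matrix $F$ maximizes $\langle Y,\cdot\rangle$ over the achievable set and minimizes it over $\overline{\mathcal O}$.

The maximization separates over base stations and gives (4). The minimization has smooth, strictly feasible convex constraints, one for each row. Row $k$ of $Y$ is thus a nonnegative multiple of the corresponding constraint gradient, whose entries are $1$ in position $k$ and $-\gamma_kF_{ki}/F_{kk}$ elsewhere. Writing the multiple as $b_kF_{kk}/\gamma_k$ gives
$$Y_{kk}=b_kF_{kk}/\gamma_k,\qquad Y_{ki}=-b_kF_{ki}\quad(i\ne k).$$
Together with (1), this yields (5). ■

Conditions (4) and (5) are preserved by a common positive scaling of $(Y,a,b,\Delta)$. They imply
$$\Psi W=H\Delta,\qquad \sum_ja_jP_j=\langle Y,F\rangle=\sum_kb_k\sigma_k^2 .\tag{6}$$
If $\Psi$ is invertible, the weights determine $W$ as in [8, Strategy 1]. The active terminals are then exactly those with $b_k>0$, and they satisfy
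$$w_k=\Delta_{kk}\Psi^{-1}h_k,\qquad b_k(1+1/\gamma_k)\,h_k^H\Psi^{-1}h_k=1,\qquad \frac{|F_{kk}|^2}{\gamma_k}-\sum_{i\ne k}|F_{ki}|^2=\sigma_k^2.\tag{7}$$
The second equation gives $\gamma_k$, and the third is a linear system for the $\Delta_{kk}^2$. Its matrix has nonpositive off-diagonal entries and maps a positive vector to a positive vector. It is therefore strictly diagonally dominant after column scaling, and hence invertible.

**Lemma 2.** *Suppose that (4) and (5) hold with $F=H^HW$, a diagonal $\Delta\succeq0$, and all $a_j,b_k>0$. Then $W$ attains a Pareto point with all rates positive. Every feasible $W'$ attaining this point has $w_k'$ parallel to $w_k$ for all $k$.*

*Proof:* By (4), $\|W_j\|^2=P_j$. By (5),
$$\Delta_{kk}\overline{F_{kk}}=b_k\Big(\sigma_k^2+\sum_i|F_{ki}|^2\Big)>0.$$
Thus $F_{kk}>0$ and $\Delta_{kk}=b_k(1+1/\gamma_k)F_{kk}$, so (7) holds. Let $W'$ be feasible with SINRs $\gamma_k'\ge\gamma_k$. Then $\sum_i|F'_{ki}|^2\le(1+1/\gamma_k)|F'_{kk}|^2-\sigma_k^2$. Using (6) and (7),
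$$\sum_kw_k'^H\Psi w_k'=\sum_ja_j\|W_j'\|^2+\sum_kb_k\sum_i|F'_{ki}|^2\le\sum_k\frac{|h_k^Hw_k'|^2}{h_k^H\Psi^{-1}h_k}.$$
The Cauchy–Schwarz inequality gives the reverse inequality term by term. Equality therefore holds throughout, which forces $\gamma'_k=\gamma_k$ and $w_k'$ parallel to $\Psi^{-1}h_k$. ■

The reduction comes from observing that the weights depend on $Y$ only through $YY^H$ when all $a_j>0$. For $T\succeq0$, define
$$a_j(T)=\sqrt{\operatorname{tr}(G_jT)/P_j},\tag{8}$$
and, when these numbers are all positive,
$$G(T)=\sum_j\frac{G_j}{a_j(T)},\qquad b_k(T)=\frac{\max\{\operatorname{Re}\,(TG(T))_{kk},\,0\}}{\sigma_k^2}.\tag{9}$$

**Strategy 2. Gram Matrix Beamforming**

- Choose $T\succeq0$ with $\operatorname{tr}T=1$ and all $a_j(T)>0$. This takes $K_r^2-1$ parameters.
- Compute (8), (9), and $E=I+BG(T)$. Then use
$$W_j=\frac{H_jY}{a_j(T)},\qquad Y=E^{-1}(ETE^H)^{1/2}.\tag{10}$$

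The matrix $E$ is invertible, since a product of two positive semidefinite matrices has nonnegative eigenvalues. Moreover, (10) gives $YY^H=T$. Every admissible $T$ thus yields a feasible strategy with $\|W_j\|^2=P_j$ at all base stations.

**Theorem 2.** *Under joint transmission, the following holds for any $K_t$.*

*i) For arbitrary channels, the weights in Lemma 1 can be taken from one of $K_t+1$ families. Family $0$ is given by (8) and (9) with $\operatorname{tr}T=1$. It has $K_r^2-1$ parameters, and its Pareto points are attained by Strategy 2. Family $l\in\{1,\dots,K_t\}$ uses (8) with $\operatorname{tr}T=1$ and $H_lT=0$, together with any $b\ge0$ satisfying $\sum_kb_k\sigma_k^2=\sum_ja_jP_j$. If nonempty, it has at most $K_r^2-K_r-1$ parameters.*

*ii) If every square submatrix of $H$ is nonsingular, then $\Psi$ is invertible for the weights in Lemma 1. The families in i) then attain every Pareto point through (7).*

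*iii) If every $H_j$ has rank $K_r$, then Strategy 2 alone attains every Pareto point.*

*Proof:* i) Scale the variables in Lemma 1 so that $T=YY^H$ has unit trace. Then (4) gives (8).

Suppose that all $a_j>0$. By (4), $F=G(T)Y$, so $YF^H=TG(T)$. The second part of (5) now gives (9), and the first part reads $EY=\Delta$. Hence $(ETE^H)^{1/2}=\Delta$, and (10) returns $Y$ and $W$.

Suppose instead that $a_l=0$. Then $H_lT=0$, so $T$ is supported on $\ker H_l$, which has dimension at most $K_r-1$. Such a $T$ takes at most $(K_r-1)^2-1$ parameters. By (6), $b$ takes another $K_r-1$.

ii) Let $\mathcal S$ be the set of antennas whose base stations have $a_j=0$, and let $\mathcal P=\{k:b_k>0\}$. The rows of $Y$ outside $\mathcal P$ vanish. By (4), a nonzero column of $Y$ therefore gives a null vector of the submatrix $H_{\mathcal S,\mathcal P}$. The assumption on $H$ forces $|\mathcal S|<|\mathcal P|$, and then $H_{\mathcal S,\mathcal P}$ has full row rank. If $\Psi x=0$, then $x$ is supported on $\mathcal S$ and $H_{\mathcal S,\mathcal P}^Hx_{\mathcal S}=0$. Thus $x=0$.

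iii) The rank condition and $Y\ne0$ give $a_j>0$ for all $j$. ■

The condition in ii) holds with probability one when the channels have a joint density, for any antenna numbers. It therefore covers per-antenna constraints. For $8$ terminals and $256$ individually constrained antennas, the counts from [1], [8], and Theorem 2 are $272$, $262$, and $63$.

If an arbitrarily small loss is accepted, one family covers all channels.

**Corollary 1.** *Fix $\varepsilon>0$. Apply Strategy 2 with each $H_j$ extended by the rows $\varepsilon I_{K_r}$, and discard the corresponding rows of $W_j$. For arbitrary channels and every achievable $(R_1,\dots,R_{K_r})$, some $T$ gives each terminal $k$ a rate of at least $R_k-4\log_2(1+\eta/\sigma_k)$, where $\eta=\varepsilon\sum_j\sqrt{P_j}$.*

*Proof:* The rate vector remains achievable in the extended system. By Theorem 2 iii), some $T$ achieves at least these rates there. Discarding the added rows preserves feasibility and changes $F$ by at most $\eta$ in norm. Now $\sqrt{1+\gamma_k}$ is the ratio of $(\sigma_k^2+\sum_i|F_{ki}|^2)^{1/2}$ to $(\sigma_k^2+\sum_{i\ne k}|F_{ki}|^2)^{1/2}$. Both are $1$-Lipschitz in $F$ and at least $\sigma_k$, so each changes by a factor of at most $1+\eta/\sigma_k$. ■

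## V. MINIMAL NUMBER OF PARAMETERS

In this section, we prove a matching lower bound. Some restriction on the rules is necessary, since centralized optimization reaches the boundary with $K_r-1$ parameters [8]. In the spirit of Abelson's bounds for distributed computation [12], we restrict the information available to smooth functions and leave their complexity free.

**Definition 1.** Fix $K_t$, $K_r$, the antenna numbers $N_j\ge K_r$, the budgets, and the noise powers. A *$d$-parameter local rule* consists of $C^2$ functions $f_1,\dots,f_{K_t},g$, defined on open sets, that generate weights from $\theta\in\mathbb R^d$ as
$$a_j=f_j(\theta,H_j)>0,\qquad b=g\Big(\theta,\sum_jG_j/a_j\Big)\ge0 .$$
A finite or countable collection of such rules is *complete* if the following holds whenever all $H_j$ have rank $K_r$: every Pareto point with all rates positive is attained, with some power allocation, by the directions $\Psi^{-1}h_k$ of weights generated by one of the rules.

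The descriptions in [1] and [8] belong to this class, with $f_j$ and $g$ depending on $\theta$ only.

**Theorem 3.** *Under joint transmission, the least $d$ for which a complete collection of $d$-parameter local rules exists is*
$$d^\star=\min\{K_r+K_t-2,\ K_r^2-1\}.$$

*Proof:* At the points in Definition 1, the weights from Lemma 1 are positive, and $Y=E^{-1}\Delta$ is invertible. By (6), we can scale $(a_jP_j)_j$ and $(b_k\sigma_k^2)_k$ to lie in two open probability simplices. This is the rule of [8], with $K_r+K_t-2$ parameters. Equations (8) and (9), restricted to $T\succ0$, $\operatorname{tr}T=1$, and $b>0$, give a complete rule with $K_r^2-1$ parameters.

For the converse, the case $K_r=1$ is trivial. Let $K_r\ge2$ and suppose that a complete collection has $d<d^\star$. We may take $P_j=\sigma_k=1$. This amounts to replacing $H_j$, $a_j$, $b_k$ by $\sqrt{P_j}H_j\operatorname{diag}(\sigma_k^{-1})$, $a_jP_j$, $b_k\sigma_k^2$, which preserves the class of rules.

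*Step 1: An open family of Pareto points.* Let $T$ be Hermitian and near $I$, and let $\Lambda$ be real diagonal and near $\frac52I$. The matrix
$$A=T^{-1/2}(T^{1/2}\Lambda^2T^{1/2})^{1/2}T^{-1/2}\succ0$$
satisfies $ATA=\Lambda^2$, so $TA=A^{-1}\Lambda^2$ has a real diagonal. Let $b_k$ be the larger root of
$$b^2-(TA)_{kk}\,b+T_{kk}=0,$$
and put $G=A-B^{-1}$. Then
$$(TG)_{kk}=b_k.\tag{11}$$
At the base point $(T,\Lambda)=(I,\frac52I)$, the roots are $2$ and $\frac12$, and $G=2I$. Nearby, $G\succ0$ and $b>0$ depend smoothly on $(T,\Lambda)$.

The map $(T,\Lambda)\mapsto(G,b)$ has an invertible differential at the base point. Indeed, suppose that $dG=0$ and $db=0$, so that $dA=0$. Differentiating $ATA=\Lambda^2$ gives $dT=\frac45d\Lambda$, which is diagonal. Differentiating (11) gives $dT_{kk}=0$. Hence $dT=0$ and $d\Lambda=0$, and the two spaces have equal dimension.

Choose Hermitian $X_1,\dots,X_{K_t-1}$ near $\frac{2}{K_t}I$, and let $X_{K_t}=G-\sum_{j<K_t}X_j\succ0$. Define a system and a strategy by
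$$a_j=\operatorname{tr}(X_jT),\qquad G_j=a_jX_j,\qquad H_j=\begin{bmatrix}G_j^{1/2}\\0\end{bmatrix},\qquad Y=A^{-1}\Lambda,\qquad W_j=\frac{H_jY}{a_j}.$$
Then $YY^H=T$ and $\|H_jY\|^2=a_j^2$, which gives (4). Also $\sum_jG_j/a_j=G$, so $F=GY=\Lambda-B^{-1}Y$. Together with (11), this gives (5) with $\Delta=B\Lambda$. By Lemma 2, each
$$\xi=(T,\Lambda,X_1,\dots,X_{K_t-1})$$
specifies channels of rank $K_r$ and a Pareto point with all rates positive.

Since $T=A^{-1}\Lambda^2A^{-1}$, the pair $(A,\Lambda)$ also ranges over an open set. We can therefore restrict $\xi$ to a nonempty open set $\Omega\subset\mathbb R^n$ on which the differential above is invertible and $F_{ki}=-(A^{-1})_{ki}\Lambda_{ii}/b_k\ne0$ for all $i\ne k$.

*Step 2: The weights are unique up to scale.* Suppose that weights $(a',b')$ attain the point specified by $\xi\in\Omega$. By Lemma 2, $\Psi'W=HC$ for some diagonal $C$. Each $H_j$ is injective, so the $j$th block of this equation gives
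$$(a_j'/a_j)\,Y=C-B'F .$$
The right side does not depend on $j$, so $a'=ca$ for some $c>0$. The off-diagonal entries read $cb_kF_{ki}=b_k'F_{ki}$, so $b'=cb$.

Regard $f_j$ as a $C^2$ function of $(\theta,G_j)$. Completeness implies that, for every $\xi\in\Omega$, some rule and some $(\theta,c)$ with $c>0$ satisfy
$$\varphi_j:=c\operatorname{tr}(X_jT)-f_j\big(\theta,\operatorname{tr}(X_jT)X_j\big)=0\quad(j<K_t),\qquad \psi:=g(\theta,G/c)-cb=0.\tag{12}$$
The gradient of $\varphi_j$ with respect to $X_j$ is
$$Q_j=\big(c-\operatorname{tr}(X_j\nabla f_j)\big)T-a_j\nabla f_j,$$
where $\nabla f_j$ is the gradient with respect to $G_j$. We now fix one rule and divide the solutions of (12) into two classes.

*Step 3: Solutions with all $Q_j\ne0$.* Among the $X$-variables, $\varphi_j$ depends only on $X_j$, and $\psi$ depends on none. By Step 1, $(G,b)$ are local coordinates in place of $(T,\Lambda)$, and $\partial\psi/\partial b=-cI$. The Jacobian of (12) is thus block triangular with full rank $K_r+K_t-1$. These solutions $(\theta,c,\xi)$ form a manifold of dimension
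$$d+1+n-(K_r+K_t-1)<n.$$
Its projection onto $\Omega$ has measure zero.

*Step 4: Solutions with some $Q_j=0$.* The coefficient of $T$ in $Q_j$ cannot vanish, since that would give $\nabla f_j=0$ and then $c=0$. Therefore
$$T=s\,\nabla f_j(\theta,G_j)\qquad\text{for some } s\in\mathbb R.$$
The pair $(G_j,T)$ lies in the image of the $C^1$ map $(\theta,s,G_j)\mapsto(G_j,\,s\nabla f_j(\theta,G_j))$. The domain has dimension $d+1+K_r^2<2K_r^2$, so the image has measure zero. The map $(X_j,T)\mapsto(G_j,T)$ is a diffeomorphism on pairs of positive definite matrices, with inverse given by $X_j=G_j/\sqrt{\operatorname{tr}(G_jT)}$. By Fubini's theorem, the corresponding $\xi$ form a set of measure zero.

Each rule thus covers a null subset of $\Omega$. Countably many rules cannot cover $\Omega$, which contradicts completeness. ■

Steps 3 and 4 correspond to the two terms in $d^\star$. Either each additional base station costs one parameter, or the parameters carry enough information for some base station to recover $T$. Within this class, the count in [8] is optimal precisely when $K_t\le K_r^2-K_r+1$, and Strategy 2 is optimal for all larger $K_t$.

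## VI. LOW-COMPLEXITY BEAMFORMING WITH FIXED WEIGHTS

If a bounded loss is acceptable, the base station weights need not be searched over at all. We fix them using a block version of Lewis weights [13], [15]. The contraction argument below follows Cohen and Peng [14].

Assume that $H$ has rank $K_r$, and let $\Phi(T)=G(T)^{-1}$ for $T\succ0$. By (8) and (9), $T\preceq cT'$ implies $\Phi(T)\preceq\sqrt c\,\Phi(T')$. Thus $\Phi$ is a contraction with factor $\frac12$ in the metric
$$\rho(T,T')=\min\{\log c:\ c^{-1}T'\preceq T\preceq cT'\},$$
under which the positive definite cone is complete [16]. Iterating $\Phi$ therefore converges to a unique $T_0\succ0$ with $T_0=G(T_0)^{-1}$.

**Strategy 3. Beamforming with Fixed Base Station Weights**

- Set $a_j=a_j(T_0)$ once for the given channels.
- Choose $b\ge0$ with $\sum_kb_k\sigma_k^2=K_r$. This takes $K_r-1$ parameters.
- Compute $W$ from (7) and multiply it by the largest scalar that makes it feasible.

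**Theorem 4.** *Consider joint transmission with $\operatorname{rank}H=K_r$. For every achievable SINR vector $(\gamma_k)$, some choice of $b$ in Strategy 3 gives SINRs of at least $\gamma_k/K_r$. Each terminal thus loses at most $\log_2K_r$ bits, for any $K_t$.*

*Proof:* Write $G=G(T_0)$. By (8), $\sum_ja_jP_j=\operatorname{tr}(GT_0)=K_r$. Consider a single virtual base station with channel $M^{-1/2}H$ and budget $K_r$. The map $W\mapsto M^{1/2}W$ takes feasible strategies to feasible virtual strategies with the same gain matrix. Hence some virtual Pareto point has SINRs of at least $\gamma_k$.

Apply Lemma 1 to that point. The virtual channel has rank $K_r$, so its single base station weight is positive and can be scaled to one. In the original coordinates, this gives
$$W=M^{-1}HY,\qquad \operatorname{tr}(GYY^H)=K_r,\qquad \sum_kb_k\sigma_k^2=K_r,$$
and $W$ satisfies (7) for the weights $(a,b)$. The trace identity implies $YY^H\preceq K_rG^{-1}=K_rT_0$. Therefore
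$$\|W_j\|^2=\frac{\operatorname{tr}(G_jYY^H)}{a_j^2}\le K_r\frac{\operatorname{tr}(G_jT_0)}{a_j^2}=K_rP_j .$$
Thus $W/\sqrt{K_r}$ is feasible, and this scaling lowers each SINR by a factor of at most $K_r$. A larger feasible scaling can only raise the SINRs. ■

## VII. CONCLUSION

Under per-base station power constraints, the number of real parameters needed to describe optimal multicell beamforming is bounded in terms of the number of terminals alone. Apart from a finite index, at most $2K_r^2-K_r-1$ parameters suffice for arbitrary clusters, and $K_r^2-1$ suffice for joint transmission over generic channels. For joint transmission with local channel matrices of rank $K_r$, the minimum over smooth local rules is exactly $\min\{K_r+K_t-2,\,K_r^2-1\}$. The lower bound does not cover other cluster patterns or base stations with fewer than $K_r$ antennas, and the overlapping power constraints allowed in [8] were not treated.
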